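# A Short Analysis of the Greedy Algorithm for Minimum Spanning Sets in Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short counting proof of the known theorem that, for nonnegative weights, the greedy algorithm finds a spanning set of an integer-valued $k$-polymatroid whose weight is at most $H(k)=1+\frac12+\dots+\frac1k$ times the minimum. Divide each weight in an optimum solution by $1,\dots,k$ and sort all the quotients into one list. When $r$ dimensions are missing, the algorithm pays at most the $r$-th largest quotient per new dimension. Summing over the list proves the theorem.

## 1 Introduction

In the weighted set cover problem, $n$ points are to be covered as cheaply as possible by sets from a given family with nonnegative weights. The greedy algorithm repeatedly takes a set of least *price*, that is, least weight per newly covered point. Chvátal [2] proved that it stays within a factor $H(k)=\sum_{j=1}^k 1/j$ of the optimum if no set has more than $k$ points. Wolsey [8] extended this bound to spanning sets in $k$-polymatroids, a problem also called submodular cover. The same bound is the main theorem of Baudis, Gröpl, Hougardy, Nierhoff, and Prömel [1], who apply it to connected spanning subhypergraphs.

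For set cover, the price of each point can be charged to a set of the optimum solution OPT that contains it. A polymatroid has no points, and the earlier proofs known to us all construct a replacement for this assignment. Wolsey builds a dual solution of a linear program with one constraint for each subset. Baudis et al. invoke a theorem that represents the polymatroid in a matroid, and then match two bases by a sequence of exchanges.

There is also an elementary charging proof; see Wan, Du, Pardalos, and Wu [7], the book [3, Chapter 2], and its adaptation in [5]. Let $p_i$ be the price in step $i$, and let $c_i(h)$ be the dimension that $h$ could still add after that step. Each $h\in\mathrm{OPT}$ is charged $\sum_i (c_{i-1}(h)-c_i(h))\,p_i$. Summation by parts and the monotonicity of the prices show that the charges pay for the greedy solution. Each charge is then bounded using the monotonicity of the $c_i(h)$ and the estimate $(a-b)/a\le H(a)-H(b)$. One can avoid summation by parts by ordering OPT and measuring each of its elements relative to its predecessors, as Gupta and Levin [4] do in an online setting. The doubly indexed charges and the harmonic estimate remain.

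The proof in this paper needs no such charges. It looks at a single iteration and counts how many of the numbers $w(h)/j$, for $h\in\mathrm{OPT}$ and $1\le j\le k$, are at least the current price. Neither prices nor gains are compared between iterations. No linear program, matroid, or inequality for harmonic numbers is used.

Two ingredients are borrowed from set cover. The outline is that of the textbook proof of the weaker ratio $H(n)$, in which the price is at most $w(\mathrm{OPT})/r$ when $r$ points remain [6, Chapter 2]. The quotients $w(h)/j$ occur in the usual proof of Chvátal's bound, where they bound the prices of the points of one set $h$ [6, Chapter 13]. Our contribution is to merge these quotients into one sorted list, as in D'Hondt's apportionment rule, and to use its $r$-th entry in place of $w(\mathrm{OPT})/r$. We are not aware of an earlier proof along these lines.

Section 2 fixes the notation and derives two standard inequalities from the axioms. Section 3 states the algorithm and the theorem, and Section 4 gives the proof.

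## 2 Polymatroids and Applications

Let $E$ be a finite set, and let $d$ assign a nonnegative integer to every subset of $E$. The pair $(E,d)$ is a *polymatroid* if $d$ is nondecreasing under inclusion and

$$d(X\cup Y)+d(X\cap Y)\le d(X)+d(Y)\qquad\text{for all }X,Y\subseteq E.$$

It is a *$k$-polymatroid*, for a positive integer $k$, if no singleton has dimension $d(\{h\})$ greater than $k$. For $X\subseteq E$ and $h\in E$, define the *deficit* and the *gain* by

$$r(X):=d(E)-d(X),\qquad c_X(h):=d(X\cup\{h\})-d(X).$$

Both are nonnegative integers. Sets of deficit zero are called *spanning*. We seek a spanning set of least weight $w(X)=\sum_{h\in X}w(h)$.

Set cover is the case $d(X)=|\bigcup X|$. For a connected hypergraph $(V,E)$ whose hyperedges have at most $k+1$ vertices, let $d(X)$ be $|V|$ minus the number of components of $(V,X)$. This gives a $k$-polymatroid in which $X$ is spanning exactly when $(V,X)$ is connected. See [1] for the connections with Steiner trees and rigidity.

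For every subset $X$ and every spanning set $Y$ of a $k$-polymatroid, we have

$$c_X(h)\le k\quad\text{for all }h\in E, \tag{1}$$

$$\sum_{h\in Y}c_X(h)\ge r(X). \tag{2}$$

Inequality (1) follows from $d(X\cup\{h\})\le d(X)+d(\{h\})$. For (2), add the elements of $Y$ to $X$ one at a time. Altogether the dimension rises by $r(X)$. When $h$ is added to the current set $Z\supseteq X$, it rises by at most $c_X(h)$, by submodularity for the sets $Z$ and $X\cup\{h\}$, whose intersection contains $X$.

## 3 The Greedy Algorithm

The algorithm is the one analysed in [1, 8]. Ties are broken arbitrarily.

> GREEDY $(E,d,w)$
>
> Start with $X\leftarrow\emptyset$.
>
> While $r(X)>0$: among the elements $g$ with $c_X(g)>0$, choose one of least price $w(g)/c_X(g)$ and add it to $X$.
>
> Return $X$.

By (2) with $Y=E$, an element of positive gain exists as long as the deficit is positive. Each iteration lowers the deficit, so the algorithm stops with a spanning set.

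**Theorem 1** ([8], [1]). *Let $(E,d)$ be a $k$-polymatroid with weights $w:E\to\mathbb R_{\ge0}$. Let* ALG *be the set returned by* GREEDY *and let* OPT *be a spanning set of least weight. Then*

$$w(\mathrm{ALG})\le H(k)\cdot w(\mathrm{OPT}).$$

The statement in [1] is written for real weights, but its proof assumes from the outset that they are nonnegative. That assumption is necessary. If $E$ has two elements, both of weight $-1$, and all nonempty sets have dimension $1$, then $w(\mathrm{ALG})=-1$ and $w(\mathrm{OPT})=-2$, so the inequality fails for every $k$.

## 4 Analysis

*Proof of Theorem 1.* List the $N=k\,|\mathrm{OPT}|$ quotients

$$\frac{w(h)}{j}\qquad(h\in\mathrm{OPT},\ 1\le j\le k),$$

with repetitions, as $q_1\ge q_2\ge\dots\ge q_N\ge0$. Their sum is $H(k)\cdot w(\mathrm{OPT})$.

Consider an iteration that adds $g$ to $X$ at price $p=w(g)/c_X(g)$, lowering the deficit from $r$ to $s=r-c_X(g)$. For every $h\in\mathrm{OPT}$ and every integer $j$ with $1\le j\le c_X(h)$, the greedy choice gives

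$$p\ \le\ \frac{w(h)}{c_X(h)}\ \le\ \frac{w(h)}{j}.$$

By (1), each such pair $(h,j)$ has its own entry in the list. By (2), there are at least $r$ such pairs. Thus at least $r$ entries are at least $p$, which means that $r\le N$ and $p\le q_r$. Since the list is sorted,

$$w(g)\ =\ (r-s)\,p\ \le\ q_{s+1}+\dots+q_r. \tag{3}$$

The deficit only decreases, so different iterations use disjoint ranges $\{s+1,\dots,r\}$. Summing (3) over all iterations yields

$$w(\mathrm{ALG})\ \le\ q_1+\dots+q_N\ =\ H(k)\cdot w(\mathrm{OPT}).\qquad\blacksquare$$

*Remark.* The same count recovers Wolsey's comparison with fractional solutions. Suppose that $x\in\mathbb Q_{\ge0}^E$ satisfies $\sum_{h\in E} x_h\,c_X(h)\ge r(X)$ for all $X\subseteq E$. Let $M$ be a common denominator of the $x_h$, and form the list from $Mx_h$ copies of $w(h)/j$ for each $h\in E$ and $1\le j\le k$. Now at least $Mr$ entries are at least $p$, so (3) becomes $M\,w(g)\le q_{Ms+1}+\dots+q_{Mr}$. Summing and dividing by $M$ gives $w(\mathrm{ALG})\le H(k)\sum_{h\in E} x_h\,w(h)$.

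## References

1. Gregor Baudis, Clemens Gröpl, Stefan Hougardy, Till Nierhoff, and Hans Jürgen Prömel. Approximating minimum spanning sets in hypergraphs and polymatroids. Institut für Informatik, Humboldt-Universität zu Berlin.
2. Vašek Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.
3. Ding-Zhu Du, Ker-I Ko, and Xiaodong Hu. *Design and Analysis of Approximation Algorithms*. Springer, 2012.
4. Anupam Gupta and Roie Levin. The online submodular cover problem. In *Proc. Symposium on Discrete Algorithms*, 2020. arXiv:2510.08883.
5. Yingli Ran, Zhao Zhang, and Shaojie Tang. Improved parallel algorithm for minimum cost submodular cover problem. In *Proc. Conference on Learning Theory*, PMLR 178, 2022. arXiv:2108.04416.
6. Vijay V. Vazirani. *Approximation Algorithms*. Springer, 2001.
7. Peng-Jun Wan, Ding-Zhu Du, Panos Pardalos, and Weili Wu. Greedy approximations for minimum submodular cover with submodular cost. *Computational Optimization and Applications*, 45(2):463–474, 2010.
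8. Laurence A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4):385–393, 1982.
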